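# From Untrusted Sampling to Model Counting with Õ(n^{6/5}) Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

`SampleCount` turns an arbitrary solution sampler into a lower bound on the model count that is correct with high probability. It does not promise that the bound is close to the count, even for a perfect sampler. We give an algorithm with both guarantees. On a formula with $n$ variables it makes $\tilde O(n^{6/5}/\varepsilon^2)$ sampler calls, each on the formula with some variables fixed. For every sampler whose calls are independent, however biased, the output is a correct lower bound with high probability. If the sampler is uniform on every restricted formula, the output is also, with high probability, at least $1-\varepsilon$ times the count. The best published bound we know for this kind of access is quadratic in $n$, even when the sampler is trusted.

## 1 Introduction

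Counting the solutions of a Boolean formula is #P-complete and underlies much of probabilistic inference. For many formulas, solutions are easy to find while exact counting is out of reach. This raises two questions. How many sampled solutions does it take to count? And what can be concluded when the distribution of the sampler is unknown?

Jerrum, Valiant, and Vazirani [1986] reduced counting to near-uniform sampling by fixing variables one at a time. In its standard modern form, the reduction uses about $n^2/\varepsilon^2$ samples for relative error $\varepsilon$. Adar [2025] shows that $O(n^2/\varepsilon^2)$ samples suffice to estimate the probability of a typical point under any distribution. He also shows that this is optimal when variables must be fixed in one prescribed order. Subquadratic algorithms are known for classes of spin systems [Anand *et al.*, 2025; Chen *et al.*, 2026], but they rely on the structure of those systems.

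Gomes, Hoffmann, Sabharwal, and Selman [2007] addressed the second question. Their Theorem 1 states that `SampleCount`, with $t$ iterations and slack $\alpha$, returns a correct lower bound with probability at least $1-2^{-\alpha t}$, whatever the quality of the samples. Later work introduced biased coins [Kroc *et al.*, 2008] and better ways of combining iterations [Gogate and Dechter, 2011]. The test of Vlassis and Thomas [2026] for nonnegative means can also be used to combine iterations. These results concern correctness and do not bound the number of samples needed for tightness. Taking the coins from estimated marginals leads back to a quadratic cost.

This paper shows that *correctness for biased samplers and tightness for uniform samplers can be had together, with $\tilde O(n^{6/5}/\varepsilon^2)$ samples*. Our algorithm, `AuditCount`, assumes nothing about the formula. Its correctness guarantee requires independent calls, each with a distribution that depends only on the restricted formula. Any sampling program meets this condition if it is restarted with a fresh seed. Its tightness guarantee requires the sampler's answers to be the conditional distributions of one distribution on solutions, as they are for a uniform sampler. For other samplers it may return the trivial bound 0.

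Stronger forms of access allow fewer calls. Annealing needs nearly linearly many samples, but from trusted samplers at a range of temperatures [Štefankovič *et al.*, 2009; Harris *et al.*, 2026]. Hashing adds parity constraints, which can make the formula much harder to solve [Gomes *et al.*, 2006; Chakraborty *et al.*, 2013]. `AuditCount` only fixes variables.

### 1.1 Main Idea

**(a) One walk.** Choose a random order $\pi$ of the variables, and set each in turn to its value in a fresh sample. Let $Q_\pi(x)$ be the probability of ending at $x$. Report $1/Q_\pi(x)$ if $x$ is a solution, and 0 otherwise. For any sampler, this has expectation at most the model count. However, $-\ln Q_\pi(x)$ is a sum of $n$ unknown terms, and estimating them separately costs about $n^2$ samples.

**(b) Averaging over orders.** Cut $\pi$ into about $n^{1/5}$ groups, and average $-\ln Q_\pi(x)$ over all reorderings within the groups. For a uniform sampler this changes nothing. The average is cheaper to estimate, because one sample now serves every unset variable in a group. We show that about $n^{6/5}$ samples suffice. The proof draws on the pinning lemma [Montanari, 2008; Raghavendra and Tan, 2012]. It also borrows, from work on overlap concentration, the idea of trapping a monotone quantity between concentrated averages [Barbier and Macris, 2019].

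**(c) `AuditCount`.** For a biased sampler, the average can be much too large. We therefore cut the groups recursively and check at random whether cutting differently would change the answer. Precise checks are made rarely and coarse checks often, as in Levin's [1987] strategy for investing work. An exponential martingale over the cuts shows that the risk of failing this audit cancels the expected gain from averaging. The audit is what allows the cheaper estimate to be used without trust.

## 2 Preliminaries

Let $F$ be a formula on $n$ variables with solution set $\Omega$, and let $M=|\Omega|$. A *sampler* assigns to each partial assignment $\rho$ an arbitrary distribution $\nu_\rho$ on $\{0,1\}^n$. Each call on $\rho$ returns an independent draw from $\nu_\rho$. The draw need not be a solution, so a timeout can be treated as the all-zero string.

The sampler is *consistent with* a distribution $\mu$ on $\Omega$ if $\nu_\rho=\mu(\cdot\mid\rho)$ whenever $\mu(\rho)>0$. It is *uniform* if it is consistent with the uniform distribution on $\Omega$. Cost is measured in sampler calls.

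Given $\varepsilon,\delta\in(0,1/2)$, let $D$ be the least power of two above $(n/(\varepsilon\delta))^C$, where $C$ is a sufficiently large absolute constant. Put $L=\ln D$. The notation $\tilde O$ hides a fixed power of $L$, and $u_+=\max(u,0)$.

We use the standard inequalities of Markov, Chernoff, Hoeffding, and Bernstein, and the following two results.

**Proposition 1 (Pinsker's inequality).** *If $Z>0$ and $\mathbb E Z=1$, then $-\mathbb E\ln Z\ge\frac12(\mathbb E|Z-1|)^2$.*

**Proposition 2 (Spectral gap of random transpositions [Diaconis and Shahshahani, 1981]).** *Let $\sigma$ be a uniform order of $b$ items, and let $\sigma^{cc'}$ be $\sigma$ with positions $c,c'$ exchanged. For every real function $f$,*
$$\operatorname{Var}f(\sigma)\le\frac1{2b}\sum_{c<c'}\mathbb E\big(f(\sigma)-f(\sigma^{cc'})\big)^2 .$$

We also use the inequality
$$u^2\le(2+u_+)(u+e^{-u}-1).\tag{1}$$
For $u\le0$ it follows from Taylor's theorem. For $u\ge0$, the right side minus the left is $u-2+(2+u)e^{-u}$, which vanishes at 0 and is nondecreasing.

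Next we divide $-\ln q$ into pieces that have unbiased estimators. For each *level* $K=2,4,8,\dots$, define
$$\omega_K(u)=\sum_{d=K}^{2K-1}\big(u^{d-2}+(1-u)^{d-2}\big),\qquad \ell_K(q)=\int_q^1(1-u)\,\omega_K(u)\,du ,$$
and put $\ell=\sum_{K\le D}\ell_K$. The sum of all the $\omega_K$ is $1/(u(1-u))$. Hence the sum of all the $\ell_K(q)$ is $-\ln q$, and $0\le\ell(q)\le-\ln q$.

Each $\ell_K$ is a proper scoring rule in the form of Schervish [1989]. Part (iii) below is a form of mixability [Vovk, 1998]. For $r\in[0,1]$, write $r(1)=r$ and $r(0)=1-r$.

**Lemma 1.** *Let $\xi$ be a bit with $\Pr[\xi=1]=p$.*

*(i) Take $2K-1$ independent trials, each a match with probability $q$. Let $X_d$ count the mismatches among the first $d$. Then*
$$\hat\ell_K=\sum_{d=K}^{2K-1}\left(\frac{\mathbf 1[X_d\ge2]}{d(d-1)}+\frac{\mathbf 1[X_d=d]}{d}\right)$$
*has mean $\ell_K(q)$, and $0\le\hat\ell_K\le 2/K+\mathbf 1[X_K=K]\le2$. In particular, $\ell\le3L$.*

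*(ii) $\mathbb E\,\ell_K(p(\xi))\le2/K$, and $\mathbb E[-\ln p(\xi)-\ell(p(\xi))]\le1/D$.*

*(iii) For every $r\in[0,1]$, $\ \mathbb E\exp\big(\ell_K(p(\xi))-\ell_K(r(\xi))\big)\le1$.*

*Proof.* (i) The $d$-th summand has mean
$$s_d(q)=\frac{1-q^d-d(1-q)q^{d-1}}{d(d-1)}+\frac{(1-q)^d}{d}.$$
This satisfies $s_d(1)=0$ and $s_d'(q)=-(1-q)(q^{d-2}+(1-q)^{d-2})$, which gives the mean of $\hat\ell_K$. The upper bound holds because, over $K\le d<2K$, the terms $1/(d(d-1))$ sum to at most $2/K$ and the terms $1/d$ sum to at most 1.

(ii) Expanding gives
$$p\,s_d(p)+(1-p)s_d(1-p)=\frac{1-p^d-(1-p)^d}{d(d-1)}.$$
Sum this over $K\le d<2K$ and over $d\ge2D$, respectively.

(iii) By continuity assume $0<p,r<1$. Call the expectation $f(r)$, and let $a_1,a_0$ be the exponents for $\xi=1,0$. Then
$$f'(r)=\omega_K(r)\big(p(1-r)e^{a_1}-(1-p)re^{a_0}\big),\qquad a_1-a_0=\int_p^r\omega_K(u)\,du .$$
Since $0\le\omega_K(u)\le1/(u(1-u))$, the integral lies between $0$ and $\ln\frac{r(1-p)}{p(1-r)}$. So $f'\le0$ for $r>p$ and $f'\ge0$ for $r<p$. Finally, $f(p)=1$. □

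Part (iii) can be iterated. Reveal bits $\xi_k$ one at a time. Let $p_k$ be the true conditional probability that $\xi_k=1$, and let $r_k$ be any forecast determined by what has been revealed. Then
$$\mathbb E\exp\sum_k\big(\ell_K(p_k(\xi_k))-\ell_K(r_k(\xi_k))\big)\le1.\tag{2}$$

## 3 Model Counting Using Audited Walks

This section describes `AuditCount` (Algorithm 1). A *walk* draws a uniform order $\pi$ of the variables. For each variable in turn, it calls the sampler on the current partial assignment and fixes the variable to its value in the answer. Let $x$ be the final assignment.

For a set $T$ of variables and $i\notin T$, let $q(T,i)$ be the probability that a call on $x_T$ agrees with $x$ at $i$. The *loss* of an ordered list $\sigma=(\sigma_1,\dots,\sigma_m)$ after $T$ is
$$\sum_{k=0}^{m-1}\ell\big(q(T\cup\{\sigma_1,\dots,\sigma_k\},\sigma_{k+1})\big).$$

Let $B$ be a set of $m\ge2$ variables outside $T$, and put $g=\lceil m^{1/5}\rceil$. A *split* $\mathcal C$ of $B$ is an ordered partition into $g$ groups, where group $c$ has size $\lfloor cm/g\rfloor-\lfloor(c-1)m/g\rfloor$. An order of $B$ is *compatible* with $\mathcal C$ if it lists the groups one after another. The *value* of the instance $(x,T,B,\mathcal C)$ is the average loss after $T$ of the compatible orders.

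The order $\pi$ defines a tree. The root holds all variables. A node $v$ holds a set $B_v$ of consecutive variables of $\pi$, preceded in $\pi$ by a set $T_v$. If $|B_v|\ge2$, its children hold the groups of the split $\mathcal C_v$ compatible with $\pi$. The tree has depth at most $\lceil\log_2n\rceil$ and fewer than $n$ internal nodes. Write $A_v(\mathcal C)$ for the value of $(x,T_v,B_v,\mathcal C)$.

Values are computed by a subroutine constructed in Section 4. Put $\eta=\varepsilon/5$ and $t=\lceil L/\eta\rceil$.

**Lemma 2.** *There is a procedure* `Estimate` *that takes $s>0$ and $t'\le t$ instances with $|B|=m$, and has the following properties.*

*(i) For every sampler and all instances, it returns the mean of their values to within $s$, with probability at least $1-1/D$.*

*(ii) Suppose the sampler is consistent with $\mu$. Suppose that in each instance $x\sim\mu$ is independent of $(T,B,\mathcal C)$, and $\mathcal C$ is uniform given $(T,B)$. Then the expected number of calls is $\tilde O\big(m^{6/5}(s^{-2}+t'/s)\big)$.*

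A *test* of node $v$ at scale $s$ draws a fresh uniform split $\mathcal C'$ of $B_v$. It estimates $A_v(\mathcal C_v)$ and $A_v(\mathcal C')$, each to within $s/8$, and *rejects* if the estimates differ by more than $s/2$.

The *scales* are the $O(L)$ numbers $s_0,2s_0,4s_0,\dots$ not exceeding $3nL$, where $s_0=\sqrt{\eta/(10n)}$. Put $\varphi(u)=\min(u^2,|u|)$. The budget $N_0=\tilde O(n^{6/5}/\varepsilon^2)$ is specified in the proof of Theorem 1.

```
Params: ε, δ in (0, 1/2)
Input : A formula F over n variables, and a sampler
Output: A lower bound on the model count of F
begin
    best ← 0
    for round ← 1 to ⌈log₂(1/δ)⌉ do
        (abandon the round if it needs more than 4·N₀ calls)
        for iteration ← 1 to t do
            perform a walk, obtaining π and x
            for each non-root internal node v and each scale s do
                run Poisson(80·φ(s)) independent tests of v at scale s
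            the iteration passes if x satisfies F and no test rejects
        a ← Estimate(mean of the t values A_root(C_root), within η)
        if all t iterations passed then
            best ← max(best, exp(a − 3η))
    return best
end
```

Algorithm 1: `AuditCount`

### 3.1 Correctness Analysis of `AuditCount`

**Theorem 1.** `AuditCount` *makes at most $N=\tilde O(n^{6/5}/\varepsilon^2)$ sampler calls. Its output $\widehat M$ satisfies the following.*

*(a) For every formula and every sampler with independent calls, as defined in Section 2, $\Pr[\widehat M\le M]\ge1-\delta$.*

*(b) If the sampler is consistent with a distribution $\mu$ on $\Omega$, then $\Pr[\widehat M\ge(1-\varepsilon)/\max_x\mu(x)]\ge1-\delta$. In particular, a uniform sampler gives $\Pr[\widehat M\ge(1-\varepsilon)M]\ge1-\delta$.*

*Proof.* The budget enforces the bound on calls.

(a) If $M=0$, no iteration passes, so assume $M\ge1$. Abandoning a round can only lower the output, so we ignore the budget. Let the *count* $W$ of an iteration be $\exp A_{\rm root}(\mathcal C_{\rm root})$ if it passes, and 0 otherwise. We will show that
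$$\mathbb EW\le e^\eta M.\tag{3}$$
Suppose a round produces a bound above $M$ although its final estimate is accurate. Then the product of its $t$ independent counts exceeds $(e^{2\eta}M)^t$. By (3) and Markov's inequality, this has probability at most $e^{-\eta t}\le1/D$. A round therefore errs with probability at most $2/D$, and a union bound over the rounds proves (a).

To prove (3), fix $x\in\Omega$ and let $\pi$ be uniform. We do not condition on the walk reaching $x$. Let $\bar A_v$ be the average loss after $T_v$ of all orders of $B_v$. For an internal node, put $z_v=\bar A_v-A_v(\mathcal C_v)$.

The value $A_v(\mathcal C_v)$ is the sum of $\bar A_u$ over the children $u$ of $v$. The sum of $\bar A_u$ over all leaves is the loss of $\pi$. Therefore
$$A_{\rm root}(\mathcal C_{\rm root})=\text{loss}(\pi)+\sum_vz_v,$$
where, here and below, $v$ ranges over non-root internal nodes.

Given $\pi$, the walk reaches $x$ with probability at most $e^{-\text{loss}(\pi)}$, because $\ell(q)\le-\ln q$. Let $P_v$ be the probability that no test of $v$ rejects, given $x$ and $\pi$. It depends only on $(x,T_v,B_v,\mathcal C_v)$. Since the tests are independent,
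$$\mathbb EW\le\sum_{x\in\Omega}\mathbb E_\pi\prod_v e^{z_v}P_v.\tag{4}$$

Reveal the splits one at a time, parents before children. When $v$ is reached, $T_v$ and $B_v$ are known and $\mathcal C_v$ is uniform. Thus $z=z_v$ has conditional mean zero. Let $z'=\bar A_v-A_v(\mathcal C')$ be an independent copy, and let $\mathbb E'$ and $\Pr'$ refer to $z'$ alone.

A test at scale $s$ with $|z-z'|>s$ rejects with probability at least $1-2/D\ge1/2$. For $|u|\le3nL$ we have
$$\varphi(u)\le s_0^2+4\sum_s\varphi(s)\mathbf 1[|u|>s],$$
because either $|u|\le s_0$ or some scale satisfies $s<|u|\le2s$. As the numbers of tests are Poisson,
$$P_v\le\exp\Big(-40\sum_s\varphi(s)\Pr\nolimits'[|z-z'|>s]\Big)\le\exp\big(\eta/n-10\,\mathbb E'\varphi(z-z')\big).$$

Let $H(u)=u^2/2$ for $|u|\le1$, and $H(u)=|u|-\frac12$ otherwise. This function is convex, with $\varphi/2\le H\le\varphi$ and $H(2u)\le4H(u)$. It follows that $H(u+u')\le2H(u)+2H(u')$.

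Put $G=\mathbb E'H(z-z')$. Jensen's inequality gives $H(z)\le G$. Hence $\mathbb E'H(z')\le2G+2H(z)\le4G$, and
$$\varphi(z)+\mathbb E'\varphi(z')\le10G\le10\,\mathbb E'\varphi(z-z').$$

Finally, $e^{u-\varphi(u)}\le1+u+\varphi(u)$ for all $u$. For $|u|\le1$ this follows from $e^u\le1+u+u^2$. For $|u|>1$, the left side is at most 1 and the right side is at least 1. Write $\bar\varphi=\mathbb E'\varphi(z')$. Conditionally on the earlier splits,
$$\mathbb E[e^zP_v]\le e^{\eta/n-\bar\varphi}\,\mathbb Ee^{z-\varphi(z)}\le e^{\eta/n-\bar\varphi}(1+\bar\varphi)\le e^{\eta/n}.$$
By the law of total expectation, each term of (4) is at most $e^\eta$. This proves (3).

(b) Again consider a round without the budget. By consistency, each walk produces $x\sim\mu$ independently of $\pi$. So Lemma 2(ii) applies to every use of `Estimate`.

Since $\varphi(s)(s^{-2}+s^{-1})\le2$, the tests in one iteration have expected cost $\tilde O(\sum_v|B_v|^{6/5})=\tilde O(n^{6/5})$. The walk costs $n$ calls. The final estimate has expected cost $\tilde O(n^{6/5}/\eta^2)$. The round therefore has expected cost $\tilde O(n^{6/5}/\varepsilon^2)$. Take $N_0$ to be this bound, so that the budget is exceeded with probability at most $1/4$.

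If $\ell(q)$ were replaced by $-\ln q$, every order of $B_v$ would have loss $-\ln\mu(x_{B_v}\mid x_{T_v})$. By Lemma 1(ii), the value of a split falls short of this by a nonnegative amount with mean at most $n/D$.

The two values in a test thus differ by more than $s/4$ with probability at most $8n/(sD)$. The test rejects with probability at most $8n/(sD)+2/D$. Since $\varphi(s)\le s\le3nL$, the expected number of rejections in the round is $O(tn^2L^2/D)$.

The mean shortfall at the $t$ roots exceeds $\eta$ with probability at most $n/(\eta D)$. The final estimate fails with probability at most $1/D$. For large $C$, these two probabilities and the probability of a rejection sum to at most $1/4$.

So with probability at least $1/2$, the round produces a bound of at least $e^{-5\eta}/\max_x\mu(x)$. We have $e^{-5\eta}\ge1-\varepsilon$, and all rounds fail with probability at most $\delta$. □

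The audit does not test uniformity. It tests only whether the order of the variables matters. A biased but consistent sampler passes with high probability, and its bias affects only the quality of the bound.

## 4 Estimating the Value of a Split

We now prove Lemma 2. Fix an instance $(x,T,B,\mathcal C)$ and a level $K\le D$. For an order $\sigma$ of $B$, put $T_k=\{\sigma_1,\dots,\sigma_k\}$. Let $R_k$ be the part of the group of $\sigma_{k+1}$ that lies outside $T_k$.

A *probe at position $k$*, for $0\le k<m$, draws a uniform compatible order $\sigma$ and calls the sampler $2K-1$ times on $x_{T\cup T_k}$. For each $i\in R_k$ it forms the estimator $\hat\ell_{K,i}$ of Lemma 1, where a match means agreement with $x_i$. It returns their average $Z_k$. Given $\mathcal C$ and $T_k$, the variable $\sigma_{k+1}$ is uniform in $R_k$. Hence, for every sampler,
$$\text{value}=\sum_{K\le D}\ \sum_{k=0}^{m-1}\mathbb E[Z_k\mid\text{instance}],\tag{5}$$
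where $Z_k$ depends on the level $K$.

Put $J=g^2$ and $w=m/J$. Divide the positions into *windows*
$$I_j=\{k:\lfloor(j-1)w\rfloor\le k<\lfloor jw\rfloor\},\qquad 1\le j\le J,$$
discarding empty ones. Within a window, all the $\sigma_{k+1}$ belong to the same group. Let $\mathrm{sd}_j$ be the standard deviation, given the instance, of a probe at a uniform position in $I_j$.

### 4.1 Variance Analysis

**Lemma 3.** *Under the hypotheses of Lemma 2(ii), $\ \mathbb E\big(\sum_j\mathrm{sd}_j\big)^2=O(\Lambda^2/K)$, where $\Lambda=10\ln(mK)$.*

*Proof.* Condition on $T$, $B$, and $x_T$. Then $\sigma$ is a uniform order of $B$, independent of $x$, and it determines $\mathcal C$. We use the same $\sigma$ for all positions. Define
$$\lambda(U,i)=\ell_K(q(T\cup U,i)),\qquad\psi_k=\operatorname*{avg}_{i\in B\setminus T_k}\lambda(T_k,i),\qquad h_k=\mathbb E\psi_k.$$

By Lemma 1(ii), $h_k\le2/K$. Since $h_k=\mathbb E\lambda(T_k,\sigma_m)$, Lemma 1(iii) and Jensen's inequality show that $h_k$ is nonincreasing. Losses and their estimators lie in $[0,2]$, so they and their averages have second moment at most $4/K$. This proves the lemma for bounded $m$, and we assume that $m$ is large.

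The same moment bound has a second consequence. Replacing the average in $\psi_k$ by the average over a uniform $r$-element subset of $B\setminus T_k$ causes mean squared error at most
$$4/(Kr).\tag{6}$$

**Step 1: probes are accurate.** We show that
$$\sum_k\mathbb E(Z_k-\psi_k)^2=O(g\Lambda/K).\tag{7}$$
Put $U_i=\hat\ell_{K,i}-\lambda(T_k,i)$. By (6), and by expanding the square of the average of the $U_i$,
$$\mathbb E(Z_k-\psi_k)^2\le O\big(1/(K|R_k|)\big)+2\,|\mathbb EU_iU_{i'}|,$$
where $i,i'$ are uniform distinct variables of $B\setminus T_k$. The last term is absent for $k=m-1$. Since $\sum_k1/|R_k|=O(g\Lambda)$, only the cross terms remain.

Condition on $T_k$, $x_{T_k}$, $i$, and $i'$. Now $x$ and the samples are independent draws from one distribution. Under that distribution let $p_i=\Pr[x_i=1]$, let $\tau_i=\min(p_i,1-p_i)$, and let $\kappa$ be the covariance of $x_i$ and $x_{i'}$. If $\tau_i=0$ then $U_i=0$, so assume $\tau_i,\tau_{i'}>0$.

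Expand $U_i$ in the orthonormal basis of products of the standardized $i$-th bits of these draws. The constant term and the term linear in $x_i$ vanish, because $\mathbb E[U_i\mid x]=0$.

The terms linear in a sample bit also vanish. To see this, suppose the sample bits had mean $r$ in place of $p_i$. The $d$-th summand of $\hat\ell_{K,i}$ would then have mean $p_is_d(r)+(1-p_i)s_d(1-r)$, whose derivative at $r=p_i$ is zero. That derivative is proportional to the sum of the summand's $d$ linear coefficients in the sample bits. These coefficients are equal by symmetry, so each is zero.

A basis product for $i$ is orthogonal to a basis product for $i'$ unless both use the same draws. In that case their inner product is the correlation of $x_i$ and $x_{i'}$, raised to the degree. Only degrees at least two occur, so Cauchy–Schwarz gives
$$|\mathbb EU_iU_{i'}|\le\frac{4\kappa^2}{\tau_i\tau_{i'}}\,\|U_i\|_2\|U_{i'}\|_2.$$

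We claim that $\|U_i\|_2^2\le\min(4/K,\,10K\tau_i^2)$. The first bound is the moment bound above. For the second, consider the two values of $x_i$.

- With probability $\tau_i$, $x_i$ takes its rarer value. All samples then mismatch except with probability $2K\tau_i$, so the conditional variance is at most $8K\tau_i$.
- Otherwise the conditional variance is at most $2\ell_K(1-\tau_i)\le2K\tau_i^2$, using $\omega_K\le2K$.

The claim gives $\|U_i\|_2/\tau_i=O\big(K^{-1/2}/(\tau_i+1/K)\big)$. Therefore
$$|\mathbb EU_iU_{i'}|\le\frac{O(1)}K\left(\frac{\kappa^2}{(\tau_i+1/K)^2}+\frac{\kappa^2}{(\tau_{i'}+1/K)^2}\right).$$
The two fractions have the same expectation.

Consider the potential $\ln(p_i+1/K)+\ln(1-p_i+1/K)$. Revealing $x_{i'}$ changes $p_i$ by an amount with mean zero and mean absolute value $2|\kappa|$. By Proposition 1, the potential drops in expectation by at least $2\kappa^2/(\tau_i+1/K)^2$. Take $i=\sigma_m$ and $i'=\sigma_{k+1}$. The drops telescope over $k$, and the range of the potential is $O(\Lambda)$. The cross terms thus sum to $O(\Lambda/K)$, proving (7).

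**Step 2: $\psi_k$ is nearly nonincreasing.** We find numbers $\beta_k$ such that
$$\mathbb E(\psi_k-\psi_{k'})_+^2\le\beta_k\ \text{ for all }k'\le k,\qquad\sum_k\beta_k=O(\Lambda^2/K).\tag{8}$$
Let $r=m-k$, and let $\psi'$ be the average of $\lambda(T_{k'},i)$ over $i\in B\setminus T_k$. By (6), $\mathbb E(\psi'-\psi_{k'})^2\le4/(Kr)$.

For $1\le b\le r$, put
$$V_b=\mathbb E\Big[\sum_{l=k}^{k+b-1}\lambda(T_l,\sigma_{l+1})\ \Big|\ x,\sigma_1,\dots,\sigma_k\Big].$$
Apply (2) to these $b$ steps, taking as forecasts the marginals at time $k'$ or at time $k$. With Jensen's inequality, this gives
$$\mathbb Ee^{V_b-b\psi'}\le1,\qquad\mathbb Ee^{V_b-b\psi_k}\le1.$$
The first inequality implies $\Pr[V_b-b\psi'>\Lambda]\le e^{-\Lambda}$. For $u=b\psi_k-V_b$, the second implies
$$\mathbb E(u+e^{-u}-1)\le\mathbb Eu\le b(h_k-h_{k+b-1}).$$
The variable $u+e^{-u}-1$ is nonnegative, and it exceeds $\Lambda-1$ when $u>\Lambda$. By Markov's inequality and a union bound,
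$$\Pr[\psi_k-\psi'>2\Lambda/b]\le e^{-\Lambda}+2b(h_k-h_{k+b-1})/\Lambda .$$

If $(\psi_k-\psi')_+\le4\Lambda/r$, its square is at most $4\Lambda\psi_k/r$. Otherwise it lies in $(2\Lambda/b,4\Lambda/b]$ for some power of two $b\le r$. Summing over these $b$,
$$\mathbb E(\psi_k-\psi')_+^2\le\frac{8\Lambda}{Kr}+\sum_b\left(\frac{16\Lambda^2e^{-\Lambda}}{b^2}+\frac{32\Lambda}{b}(h_k-h_{k+b-1})\right).$$
This bound does not depend on $k'$. For each $b$ we have $\sum_{k\le m-b}(h_k-h_{k+b-1})\le2b/K$. Summing over $k$ proves (8).

**Step 3: window averages concentrate.** Put $Y_j=\operatorname{avg}_{k\in I_j}\psi_k$ and $\bar Y_j=\mathbb E[Y_j\mid x,\mathcal C]$. We show that
$$\sum_{j<J}w\,\mathbb E(Y_j-\bar Y_j)^2=O(g\Lambda/K).\tag{9}$$
Fix $j<J$. Let $r_j=m-\min I_j$ and $\Delta_j=\sum_{k\in I_j,\,k\ge1}(h_{k-1}-h_k)$. Note that $m-k=\Theta(r_j)$ throughout $I_j$.

Given $x$ and $\mathcal C$, the average $Y_j$ depends only on the order inside one group. Exchange positions $c<c'$ of that group, and let $y=\sigma_c$ and $y'=\sigma_{c'}$. Only the positions in $I=I_j\cap[c,c')$ are affected.

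Let $\sigma^\circ$ be $\sigma$ with $y,y'$ deleted. Let $T_k^\circ$ consist of its first $k-1$ variables, and $B_k^\circ$ of its remaining variables. For $k\in I$, the exchange replaces $T_k=T_k^\circ\cup\{y\}$ by $T_k^\circ\cup\{y'\}$.

Before and after the exchange, restrict the average defining $\psi_k$ to $B_k^\circ$. This removes one term, at a mean squared error of $O(1/(Kr_j^2))$. Up to these errors, the change in $|I_j|Y_j$ is the difference between
$$\Gamma=\sum_{k\in I}\operatorname*{avg}_{i\in B_k^\circ}\big(\lambda(T_k^\circ,i)-\lambda(T_k^\circ\cup\{y\},i)\big)$$
and the same expression with $y'$ in place of $y$. The two have the same distribution, so it suffices to bound $\mathbb E\Gamma^2$.

Let $d_k$ be the term $i=\sigma_k^\circ$ of the $k$-th average, and put $\Gamma'=\sum_{k\in I}d_k$. Then $\mathbb Ed_k=h_{k-1}-h_k$. Reveal $x_y$ first and then follow $\sigma^\circ$. Inequality (2) gives $\mathbb Ee^{-d_k}\le1$ and $\mathbb Ee^{-\Gamma'}\le1$. Since $d_k\le2$, inequality (1) yields $\mathbb Ed_k^2\le4\,\mathbb Ed_k$.

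Given $x,y,y'$ and the earlier entries of $\sigma^\circ$, the variable $\sigma_k^\circ$ is uniform in $B_k^\circ$. So $\Gamma'-\Gamma$ is a sum of martingale differences, and
$$\mathbb E(\Gamma'-\Gamma)^2\le\sum_{k\in I}\mathbb Ed_k^2\le4\Delta_j.$$

Now follow $\sigma^\circ$ with $x_y$ hidden. Each of the two possible values of $x_y$ gives a sequence of forecasts, obtained by conditioning on that value. (Use $1/2$ when the conditioning is impossible.) Applying (2) to both sequences and adding gives $\mathbb Ee^{\Gamma'}\le2$.

Use (1) when $\Gamma'\le\Lambda$. When $\Gamma'>\Lambda$, use $u^2\le\Lambda^2e^{u-\Lambda}$. This gives
$$\mathbb E\Gamma'^2\le(2+\Lambda)\Delta_j+2\Lambda^2e^{-\Lambda}.$$

Thus an exchange changes $Y_j$ by $O\big(\Lambda\Delta_j/w^2+1/(Kr_j^2)\big)$ in mean square. The group has size $\Theta(gw)$, so there are $O(g^2w^2)$ exchanges. Only $O(gw\,r_j)$ of them affect $Y_j$, since this requires $c'>\min I_j$. Proposition 2 gives
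$$\mathbb E(Y_j-\bar Y_j)^2=O\big(g\Lambda\Delta_j/w+1/(Kr_j)\big).$$
Since $\sum_j\Delta_j\le2/K$ and $\sum_jw/r_j=O(\Lambda)$, this proves (9).

**Step 4: combining the bounds.** Let $2\le j\le J-2$ and $k\in I_j$. Then
$$\bar Y_{j+1}-E_k\le Z_k\le\bar Y_{j-1}+E_k,$$
where
$$\begin{aligned}E_k={}&|Z_k-\psi_k|+|Y_{j-1}-\bar Y_{j-1}|+|Y_{j+1}-\bar Y_{j+1}|\\&+\operatorname*{avg}_{k'\in I_{j-1}}(\psi_k-\psi_{k'})_++\operatorname*{avg}_{k'\in I_{j+1}}(\psi_{k'}-\psi_k)_+ .\end{aligned}$$
By (7)–(9), $\sum_k\mathbb EE_k^2=O(g\Lambda^2/K)$.

Put $e_j^2=\operatorname{avg}_{k\in I_j}\mathbb E[E_k^2\mid x,\mathcal C]$ and $\gamma_j=\bar Y_{j-1}-\bar Y_{j+1}$. The two bounds on $Z_k$ imply $|Z_k-\bar Y_{j+1}|\le(\gamma_j)_++E_k$ and $-\gamma_j\le2E_k$. Hence
$$\mathrm{sd}_j\le(\gamma_j)_++e_j\le\gamma_j+3e_j.$$

The $\gamma_j$ telescope to at most $\bar Y_1+\bar Y_2$, which has second moment $O(1/K)$. Each of the three omitted windows has $\mathbb E\,\mathrm{sd}_j^2\le4/K$. Finally, by Cauchy–Schwarz,
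$$\mathbb E\Big(\sum_je_j\Big)^2\le J\sum_j\mathbb Ee_j^2=O\Big(\frac{Jg}{w}\cdot\frac{\Lambda^2}{K}\Big).$$
Since $Jg/w=g^5/m\le32$, the lemma follows. □

### 4.2 The Procedure `Estimate`

Lemma 3 may fail for an inconsistent sampler, so `Estimate` must measure the variances itself. It uses Neyman's [1934] allocation with a pilot sample.

**Lemma 4.** *Suppose we can draw from $H$ distributions on $[0,R]$ with unknown standard deviations $\varsigma_j$. The sum of their means can be estimated to within $s$, with probability at least $1-\gamma$, using the following draws, where $\Lambda'=\ln(4H/\gamma)$:*

- *a fixed number $O(\Lambda'^2(1+R\sqrt H/s))$ of scheduled draws from each distribution;*
- *extra draws whose expected total number is at most $16\Lambda'(\sum_j\varsigma_j)^2/s^2$.*

*Proof.* Draw $a=\lceil R\sqrt H/s\rceil$ pairs from each distribution. Let $v_j$ be half the mean squared difference within these pairs, so that $\mathbb Ev_j=\varsigma_j^2$. Chernoff's bound gives $\Pr[v_j<\varsigma_j^2/2]\le\exp(-a\varsigma_j^2/(4R^2))$. Except with probability $He^{-\Lambda'}$, every $j$ therefore satisfies
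$$\varsigma_j^2\le2v_j+4\Lambda'R^2/a.$$

Put $V=\sum_j\sqrt{v_j}$. Take $\lceil32\Lambda'^2a\rceil+\lfloor16\Lambda'V\sqrt{v_j}/s^2\rfloor$ fresh draws from distribution $j$, and return the sum of the sample means. On the event above, its variance is at most $s^2/(8\Lambda')+s^2/(8\Lambda')$. Each draw contributes a term of range at most $s/(32\Lambda'^2)$. Bernstein's inequality bounds the probability of an error above $s$ by $2e^{-\Lambda'}$.

The number of extra draws is at most $16\Lambda'V^2/s^2$. The triangle inequality in $L^2$ gives $\mathbb EV^2\le(\sum_j\varsigma_j)^2$. □

*Proof of Lemma 2.* A probe at a high level is expensive, but it is seldom large. We write $Z=Z_k\in[0,2]$ as a sum of *layers*. The base layer is $\min(Z,4/K)$ and has height $4/K$. For each power of two $\theta$ with $4/K\le\theta\le1$, there is an upper layer $\min((Z-\theta)_+,\theta)$ of height $\theta$. Every layer can be evaluated with fewer than $2K$ calls.

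Upper layers can often be evaluated sooner. Let $f_d$ be the fraction of variables in $R_k$ on which the first $d$ samples all mismatch. By Lemma 1(i), $Z\le2/K+f_d$ for $d\le K$. So we stop and return 0 as soon as $f_d\le\theta/2$ for some $d\le K$.

Under the hypotheses of (ii), $\mathbb Ef_d\le2/(d+1)$, because $p(1-p)^d\le1/(d+1)$ for all $p$. The expected number of calls for an upper layer is then at most
$$1+\sum_{d=1}^{K-1}\Pr[f_d>\theta/2]+K\Pr[f_K>\theta/2]=\tilde O(1/\theta).$$
The same bound holds for the base layer, with $\theta=4/K$.

By (5), the quantity to be estimated is a sum of $Q=O(L^2)$ contributions, one for each level and layer. We estimate each to within $s'=s/Q$, with failure probability at most $1/(QD)$. A layer of height $\theta$ contributes a number in $[0,m\theta]$. There are three cases. In each, accuracy holds for every sampler, and the stated cost holds under the hypotheses of (ii).

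*Case 1: $\theta\le s'/m$.* Return 0.

*Case 2: $s'/m<\theta\le s'm^{-4/5}$.* Evaluate the layer $\tilde O(m^2\theta^2/s'^2)$ times, each time at a uniform instance and position. Return $m$ times the average. Hoeffding's inequality gives the required accuracy. The number of evaluations is fixed in advance, so the expected cost is $\tilde O(m^2\theta/s'^2)=\tilde O(m^{6/5}/s)$.

*Case 3: $\theta>s'm^{-4/5}$.* Apply Lemma 4 with one distribution for each instance and window. A draw is $|I_j|/t'$ times the layer at a uniform position in $I_j$. Thus $H\le t'J$ and $R=2w\theta/t'$. The scheduled draws are fixed in number, and their expected cost is
$$\tilde O\left(\frac{t'J}{\theta}+\frac{\sqrt{t'}\,wJ^{3/2}}{s'}\right)=\tilde O(t'm^{6/5}/s).$$

A layer is a 1-Lipschitz function of $Z$, so its standard deviation in window $j$ is at most $\mathrm{sd}_j$. Lemma 3 and the triangle inequality in $L^2$ over the instances give $\mathbb E(\sum\varsigma_j)^2=\tilde O(w^2/K)$. Each extra draw costs fewer than $2K$ calls. The extra draws therefore have expected cost $\tilde O(w^2/s'^2)=\tilde O(m^{6/5}/s^2)$.

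Summing over the $Q$ contributions proves both parts. □

## 5 Extending `AuditCount`

**Approximate samplers.** Suppose that $\nu_\rho$ is within total variation distance $\tau$ of $\mu(\cdot\mid\rho)$ whenever $\mu(\rho)>0$. Couple the run with one that uses the consistent sampler. The two runs differ with probability at most $N\tau$. So Theorem 1(b) holds with failure probability $\delta+N\tau$, and part (a) is unaffected.

**Weighted counting.** Let $f\ge0$ be a weight function that can be evaluated, and let $M=\sum_xf(x)$. Replace the check that $x$ satisfies $F$ by $f(x)>0$, and add the mean of $\ln f(x)$ over the $t$ walks to $a$. Each term of (4) acquires a factor $f(x)$, so (3) and part (a) still hold. If the sampler is consistent with $\mu=f/M$, then $\ln f(x)-\ln\mu(x)=\ln M$. The proof of part (b) then gives $\widehat M\ge(1-\varepsilon)M$ with probability at least $1-\delta$.

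**Falling back on `SampleCount`.** One may run both algorithms and report the larger bound. The result is never below that of `SampleCount`, and the two error probabilities add.

## 6 Conclusion

`AuditCount` uses $\tilde O(n^{6/5}/\varepsilon^2)$ samples. With high probability, its lower bound is correct for every sampler with independent calls, and within a factor $1-\varepsilon$ of the count for a uniform sampler. The result is asymptotic: the logarithmic factors have not been optimized, and we report no experiments. We leave open whether the exponent $6/5$ is optimal, and whether it can be attained when the sampler may adapt to earlier calls.

## References

[Adar, 2025] T. Adar. Tight simulation of a distribution using conditional samples. arXiv:2506.18444, 2025.

[Anand *et al.*, 2025] K. Anand, W. Feng, G. Freifeld, H. Guo, and J. Wang. Approximate counting for spin systems in sub-quadratic time. *TheoretiCS*, 2025.

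[Barbier and Macris, 2019] J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Relat. Fields*, 174, 2019.

[Chakraborty *et al.*, 2013] S. Chakraborty, K. S. Meel, and M. Y. Vardi. A scalable approximate model counter. In *CP*, 2013.

[Chen *et al.*, 2026] X. Chen, Z. Chen, K. Liu, and X. Zhang. Subquadratic counting via perfect marginal sampling. arXiv:2604.02235, 2026.

[Diaconis and Shahshahani, 1981] P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 57, 1981.

[Gogate and Dechter, 2011] V. Gogate and R. Dechter. Sampling-based lower bounds for counting queries. *Intelligenza Artificiale*, 5, 2011.

[Gomes *et al.*, 2006] C. P. Gomes, A. Sabharwal, and B. Selman. Model counting: A new strategy for obtaining good bounds. In *AAAI*, 2006.

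[Gomes *et al.*, 2007] C. P. Gomes, J. Hoffmann, A. Sabharwal, and B. Selman. From sampling to model counting. In *IJCAI*, 2007.

[Harris *et al.*, 2026] D. G. Harris, V. Kolmogorov, H. Liu, Y. Yin, and Y. Zhang. Near-optimal parallel approximate counting via sampling. arXiv:2604.01263, 2026.

[Jerrum *et al.*, 1986] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Comput. Sci.*, 43, 1986.

[Kroc *et al.*, 2008] L. Kroc, A. Sabharwal, and B. Selman. Leveraging belief propagation, backtrack search, and statistics for model counting. In *CPAIOR*, 2008.

[Levin, 1987] L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 7, 1987.

[Montanari, 2008] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 19, 2008.

[Neyman, 1934] J. Neyman. On the two different aspects of the representative method. *J. Royal Statist. Soc.*, 97, 1934.

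[Raghavendra and Tan, 2012] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[Schervish, 1989] M. J. Schervish. A general method for comparing probability assessors. *Ann. Statist.*, 17, 1989.

[Štefankovič *et al.*, 2009] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *J. ACM*, 56, 2009.

[Vlassis and Thomas, 2026] N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

[Vovk, 1998] V. Vovk. A game of prediction with expert advice. *J. Comput. Syst. Sci.*, 56, 1998.
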